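# Ordering cones that admit Lagrange multipliers under a closed-cone condition in weakly compactly generated Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\bar z$ be a Pareto minimal point of a closed set $\Xi$ in an Asplund space, and suppose that $\Xi-\bar z$ generates a closed cone. A nonzero positive Lagrange multiplier in terms of limiting normals is known to exist if the ordering cone is asymptotically compact or sequentially normally compact. We prove that no other closed, convex and pointed ordering cone guarantees such a multiplier, provided that the space is weakly compactly generated (for instance, reflexive or separable) or that the cone has a quasi-interior point. For every other ordering cone in this setting we construct a closed cone $\Xi$ which has exactly one Pareto minimal point and has no multiplier at any point. The same characterization holds for set-valued problems with Lipschitz-like data. We apply it to coherent risk measures on $L^p$, $1<p<\infty$, and to ordering cones with a weakly compact base in reflexive spaces.

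## 1 Introduction

A basic difficulty of vector optimization in infinite dimensions is that many ordering cones have empty interior, so that the usual separation arguments give no multiplier. Let $Z$ be a real Asplund space and let $\Theta\ne\{0\}$ be a closed, convex and pointed cone in $Z$ with positive dual cone $\Theta^*$. The set of *Pareto minimal points* of $\Xi\subset Z$ is

$$\operatorname{Min}(\Xi;\Theta):=\{\bar z\in\Xi\mid \Xi\cap(\bar z-\Theta)=\{\bar z\}\}.$$

By a *multiplier* for a closed set $\Xi$ at $\bar z$ we mean a functional satisfying

$$z^*\in\Theta^*\setminus\{0\},\qquad -z^*\in N(\bar z;\Xi), \tag{1.1}$$

where $N$ is the limiting normal cone.

Two classes of ordering cones are known to give multipliers. The first consists of the *sequentially normally compact* (SNC) cones, which include all cones with interior points. For them the exact extremal principle applies; see Mordukhovich [13] and Bao and Mordukhovich [2]. The second consists of the *asymptotically compact* (AC) cones, whose intersection with the unit ball is compact. They were used by Durea and Dutta [7], and they give a multiplier at every Pareto minimal point for which

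$$\operatorname{cone}(\Xi-\bar z)\ \text{ is closed}. \tag{1.2}$$

The natural cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, belong to neither class. This led Bao and Tammer [3] to a multiplier rule for arbitrary ordering cones, in which the hypothesis is that

$$\operatorname{cone}(\Xi+\Theta-\bar z)\ \text{ is closed}. \tag{1.3}$$

Condition (1.2) concerns only the attainable values, and it holds whenever $\Xi-\bar z$ is a closed cone. Condition (1.3) couples these values with the order, and it already forces $\bar z$ to be properly minimal in the sense of Benson [3, Remark 3.4]. It is therefore natural to ask for which ordering cones (1.2) is enough.

We answer this question under the following assumption.

**(H)** *$Z$ is weakly compactly generated, or $\Theta+Y$ is dense in $Z$ for some separable subspace $Y$.*

Assumption (H) holds for every cone in a reflexive or separable space. It also holds for every cone with a quasi-interior point, that is, a point $e\in\Theta$ such that $\Theta-\mathbb R_+e$ is dense. Our main result says that, in an Asplund space and under (H),

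> *every Pareto minimal point of a closed set satisfying (1.2) has a multiplier if and only if $\Theta$ is AC or SNC.*

The same is true with (1.2) replaced by the weaker condition that the contingent cone meets $-\Theta$ only at the origin, a form of proper efficiency going back to Borwein [4].

The new assertion is the necessity. Borwein and Zhu [5] showed by particular examples that limiting calculus can fail without normal compactness. The closest converse theorems known to us concern convex separation. Gau and Wong [9] proved converses of the strong separation theorem. Ernst and Théra [8] characterized the unbounded closed convex sets in a Hilbert space that can be separated from every disjoint closed convex set.

Convex counterexamples cannot prove our theorem. If $\Theta$ has a weakly compact base, then every convex problem satisfying (1.2) has a multiplier, although $\Theta$ need not be AC or SNC. We therefore build a nonconvex cone from countably many pieces. It uses triangular systems of vectors and functionals in the style of James [10], and an infinite polygonal path in a noncompact convex set, a device familiar from Klee [11]. The additional step is to attach return paths to the polygon while keeping the cone closed. These paths remove the positive weak* limits of normals.

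Section 2 collects the tools and two selection lemmas. Section 3 contains the construction and the characterization, first for sets and then for optimization problems. Section 4 gives two applications.

## 2 Preliminaries

We follow the terminology of [13]. All spaces are real Asplund spaces, so bounded sequences in their duals have weak* convergent subsequences. The closed unit ball is $\mathbb B$. Cones contain the origin and need not be convex. The ordering cone $\Theta\neq\{0\}$ is always closed, convex and pointed.

For a closed set $\Xi\subset Z$ and $z\in\Xi$, the *Fréchet normal cone* is

$$\widehat N(z;\Xi):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{u\to z,\ u\in\Xi}\frac{z^*(u-z)}{\|u-z\|}\le0\Big\}.$$

The *limiting normal cone* $N(\bar z;\Xi)$ consists of the weak* limits of sequences $z_r^*\in\widehat N(z_r;\Xi)$ with $z_r\to\bar z$ in $\Xi$. The *contingent cone* is

$$T(\bar z;\Xi)=\bigcap_{\rho>0}\operatorname{cl}\operatorname{cone}\big((\Xi-\bar z)\cap\rho\mathbb B\big).$$

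A closed set is *SNC* at $\bar z$ if every weak* null sequence of Fréchet normals at points tending to $\bar z$ is norm null. A closed convex cone $Q$ is called SNC if it is SNC at the origin. This means that every weak* null sequence in $Q^*$ is norm null.

For $F:X\rightrightarrows Z$ put $\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+\Theta\}$. As in [2, 3], the *subdifferential* of $F$ is

$$\partial F(\bar x,\bar z)(z^*):=\{x^*\in X^*\mid (x^*,-z^*)\in N((\bar x,\bar z);\operatorname{epi}F)\}.$$

The mapping $F$ is *epigraphically Lipschitz-like* (ELL) around $(\bar x,\bar z)$ if $F(\cdot)+\Theta$ has the Aubin property there. We use two published results.

**Lemma 2.1. (Extremal principle and sum rule).**

(i) [13, Theorem 2.22] *Let $\Omega_1,\Omega_2$ be locally closed around a common point $\bar w$, and let $\Omega_2$ be SNC at $\bar w$. Suppose that $\Omega_1\cap(\Omega_2-a_r)\cap U=\emptyset$ for a neighborhood $U$ of $\bar w$ and a sequence $a_r\to0$. Then there is a nonzero $w^*\in N(\bar w;\Omega_2)$ with $-w^*\in N(\bar w;\Omega_1)$.*

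(ii) [13, Proposition 3.12] *Let $\Omega$ be locally closed around $\bar x\in\Omega$. Let $F$ be ELL, and $\operatorname{epi}F$ locally closed, around $(\bar x,\bar z)\in\operatorname{epi}F$. If $(0,-z^*)\in N((\bar x,\bar z);\operatorname{epi}F\cap(\Omega\times Z))$, then $0\in\partial F(\bar x,\bar z)(z^*)+N(\bar x;\Omega)$.*

The next two lemmas express the failure of AC and of SNC in terms of sequences.

**Lemma 2.2. (Cones that are not AC).** *If $\Theta$ is not AC, there are $\varphi\in Z^*$ with $\|\varphi\|=1$, vectors $y_0,y_1,\dots\in\Theta$ and a bounded weak\* null sequence $(g_k)_{k\ge1}$ in $Z^*$ such that*

$$\varphi(y_i)=1,\quad\|y_i\|\le2,\quad g_k(y_i)=0\ \ (i<k),\quad g_k(y_k)=g_k(y_{k+1})=3. \tag{2.1}$$

**Proof.** Choose $e\in\Theta$ and $\varphi\in Z^*$ with $\|e\|=\|\varphi\|=\varphi(e)=1$, and put
$$A:=\{y\in\Theta\mid\varphi(y)=1,\ \|y\|\le2\}.$$
Since $3e+(\Theta\cap\mathbb B)\subset[2,4]\cdot A$, the closed bounded set $A$ is not compact. Hence there is $\rho>0$ such that, for every finite-dimensional subspace $E$, some point of $A$ has distance greater than $\rho$ from $E$.

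By induction and the Hahn–Banach theorem we find $y_k\in A$ and $\gamma_k\in Z^*$ with $\|\gamma_k\|\le1/\rho$, $\gamma_k(y_k)=1$ and $\gamma_k(y_i)=0$ for $i<k$. Pass to a subsequence along which $\gamma_k$ converges weak*. The limit vanishes on every $y_i$, so after subtracting it we may assume that $(\gamma_k)$ is weak* null. Now take
$$g_k:=3\gamma_k+3\big(1-\gamma_k(y_{k+1})\big)\gamma_{k+1}.\qquad\triangle$$

**Lemma 2.3. (Cones that are not SNC).** *Assume (H) and suppose that $\Theta$ is not SNC. Let $y_0,y_1,\dots\in Z$ and $\lambda\in(0,1)$ be given. Then there are a linear subspace $D\subset Z$, a weak\* null sequence $(p_j)_{j\ge1}$ of unit functionals in $\Theta^*$, and vectors $u_j\in Z$ such that:*

(i) *$\|u_j\|\le3$, $p_j(u_j)=-1$, and $p_l(u_j)=0$ for $l<j$;*

(ii) *$2^j|p_j(v)|\le\lambda^{j+2}$ for $v\in\{y_0,\dots,y_j,u_1,\dots,u_{j-1}\}$;*

(iii) *$\sigma(x):=\sup_j2^j|p_j(x)|$ is finite for every $x\in D$;*

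(iv) *no nonzero element of $\Theta^*$ vanishes on $D$.*

**Proof.** Take a weak* null sequence $(q_r)$ of unit functionals in $\Theta^*$, and let $Z_0:=\bigcap_r\ker q_r$.

Suppose first that $Z$ is weakly compactly generated. Then so is $Z/Z_0$. The functionals $q_r$ separate the points of this quotient, so its weakly compact sets are weakly metrizable and hence separable. Thus $Z/Z_0$ is separable, and we choose a sequence $(x_l)$ in $Z$ with dense image in $Z/Z_0$. In the other case of (H), we choose $(x_l)$ dense in $Y$. In both cases $D:=Z_0+\operatorname{span}\{x_l\mid l\ge1\}$ satisfies (iv).

Suppose that $p_l,u_l$ have been chosen for $l<j$, and put $E:=\operatorname{span}\{p_l\mid l<j\}$. We claim that
$$\liminf_r\operatorname{dist}(q_r,E)\ge\tfrac12 .$$
Indeed, let $\|q_r-e_r^*\|\le a$ along a subsequence, with $e_r^*\in E$. We may assume that $e_r^*\to e^*$. Weak* lower semicontinuity of the norm gives $\|e^*\|\le a$, and so $1\le2a$.

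The norm of $q_r$ on $\bigcap_{l<j}\ker p_l$ equals $\operatorname{dist}(q_r,E)$, and therefore exceeds $1/3$ for large $r$. Take $p_j:=q_r$ with $r$ larger than all indices used before, and so large that the inequality in (ii) holds for the listed vectors and for $x_1,\dots,x_j$. Then choose $u_j$ as in (i). Property (iii) follows from the estimates for the $x_l$. △

## 3 Main Results

We begin with the construction, which gives more than is needed for the characterization.

**Theorem 3.1. (A closed cone without multipliers).** *Let $Z$ be Asplund, let (H) hold, and suppose that $\Theta$ is neither AC nor SNC. Then there is a closed cone $\Xi\subset Z$ with the following properties:*

(i) *the origin is a Pareto minimal point of $\Xi$, and no other point of $\Xi$ is even locally Pareto minimal;*

(ii) *$\Theta^*\cap(-N(z;\Xi))=\{0\}$ for every $z\in\Xi$;*

(iii) *$\Xi+\Theta$ is dense in $Z$.*

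We shall construct $K=-\Xi$. Its section by the hyperplane $\varphi=1$ follows the polygon through $y_0,y_1,y_2,\dots$ while staying outside $\Theta$. Far along the polygon, a small perturbation allows one to turn back towards $y_0$ and start again.

The pieces of $K$ carry three indices $(i,k,n)$. The index $i$ names the vertex being approached. The index $k$ records a distant vertex from which the path has returned, and this record keeps $K$ closed. The functionals $p_j$ with $j\ge n$ certify that the piece lies outside $\Theta$.

**Proof.** Take $\varphi,y_i,g_k$ from Lemma 2.2 and put

$$G:=\sup_k\|g_k\|\ge\tfrac32,\qquad\delta:=\frac1{3G}\le\frac29,\qquad\lambda:=\frac\delta{10}\le\frac1{45}.$$

For these $y_i$ and $\lambda$, take $D,p_j,u_j,\sigma$ from Lemma 2.3. Since $g_{i+1}(y_{i+1}-y_i)=3$, we have

$$\|y_{i+1}-y_i\|\ge9\delta. \tag{3.1}$$

*Step 1: auxiliary functions.* For $i\ge0$, $n\ge1$ and $0\le k\le n$ define

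$$h_i(z):=\|z-\varphi(z)y_i\|-\delta\varphi(z),\qquad s_{k,n}(z):=\min\Big\{-2^kp_n(z),\ \inf_{j>n}\big(-2^jp_j(z)\big)\Big\}.$$

The function $h_i$ is continuous and sublinear, and $h_i(y_i)=-\delta$. Moreover, $h_i(z)\le5\varphi(z)$ whenever $\|z\|\le3\varphi(z)$. The function $s_{k,n}:Z\to[-\infty,\infty)$ is upper semicontinuous, positively homogeneous and superadditive.

If $s_{k,n}(z)\ge0$ for one value of $k$, then $p_j(z)\le0$ for all $j\ge n$. For such $z$ and $0\le l<n$,

$$0\le s_{l,n}(z)\le s_{l+1,n}(z)\le2s_{l,n}(z),\qquad s_{n,n+1}(z)\ge\tfrac12s_{l,n}(z). \tag{3.2}$$

From the definition of $\sigma$ and Lemma 2.3(ii) we also get

$$s_{k,n}(x)\ge-\sigma(x)\quad(x\in Z),\qquad s_{k,n}(y_i)\ge-\lambda^{i+2}\quad(i\le n). \tag{3.3}$$

For $1\le i\le n$ let
$$v_{i,n}:=2^{1-i}u_n+\sum_{j>n}2^{1-j}u_j .$$
The coefficients have sum at most $4\cdot2^{-i}\le2$. Lemma 2.3 gives $p_n(v_{i,n})=-2^{1-i}$ and, for $j>n$,
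$$p_j(v_{i,n})\le-2^{1-j}+2\cdot2^{-j}\lambda^{j+2}\le-2^{-j}.$$
Consequently

$$\|v_{i,n}\|\le12\cdot2^{-i},\qquad s_{k,n}(v_{i,n})\ge1\quad(i-1\le k\le n). \tag{3.4}$$

*Step 2: definition of $K$.* Call a triple of integers $(i,k,n)$ *admissible* if $k\ge1$ and $0\le i\le k+1\le n$. For such a triple let $Q(i,k,n)$ be the set of all $z\in Z$ satisfying

$$\|z\|\le3\varphi(z), \tag{3.5}$$

$$\lambda^{i+1}h_i(z)\le s_{k,n}(z), \tag{3.6}$$

$$\lambda^{i+1}h_i(z)\le g_k(z)+s_{i,n}(z), \tag{3.7}$$

$$2\varphi(z)\le g_{i-1}(z)+s_{i,n}(z)\qquad\text{(imposed only if } i\ge2). \tag{3.8}$$

This is a closed convex cone. Let $P(i,k,n)$ be the closed cone of those $z\in Q(i,k,n)$ for which

$$h_i(z)\ge\delta\varphi(z)\qquad\text{and, if } i\ge2,\qquad g_{i-1}(z)\ge\varphi(z). \tag{3.9}$$

Let $K$ be the union of the cones $P(i,k,n)$ over all admissible triples.

A nonzero point of $P(i,k,n)$ satisfies

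$$-2^kp_n(z)\ge s_{k,n}(z)\ge\lambda^{i+1}\delta\varphi(z)>0. \tag{3.10}$$

Since $p_n\in\Theta^*$, it follows that $K\cap\Theta=\{0\}$.

*Step 3: $K$ is closed.* Let $z_r\in P(i_r,k_r,n_r)$ converge to $z\ne0$. By (3.5), $\varphi(z)>0$. Recall that a bounded weak* null sequence, evaluated along a norm convergent sequence, tends to zero.

The second inequality in (3.9) therefore shows that $(i_r)$ is bounded, and we may assume that $i_r=i$ for all $r$. By (3.7) and (3.9),

$$\lambda^{i+1}\delta\varphi(z_r)\le g_{k_r}(z_r)-2^ip_{n_r}(z_r).$$

Since $n_r>k_r$, the right side would tend to zero along any subsequence with $k_r\to\infty$. So we may also assume that $k_r=k$. Now (3.10) shows that $(n_r)$ is bounded. Thus a subsequence of $(z_r)$ lies in a single closed piece, and $z\in K$.

*Step 4: every nonzero $z\in K$ lies in a piece for which the inequalities (3.9) are strict.* We may assume that $\varphi(z)=1$. Let $z\in P(i,k,n)$. By (3.10), the relations (3.2) hold at $z$. If an inequality in (3.9) is not strict, at least one of the following cases occurs.

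*Case A: $h_i(z)=\delta$.* Then $\|z-y_i\|=2\delta$. By (3.1), (2.1) and the choice of $\lambda$,

$$h_{i+1}(z)\ge6\delta,\qquad\lambda^{i+2}h_{i+1}(z)\le\tfrac12\lambda^{i+1}\delta,\qquad g_i(z)\ge3-2\delta G>2\ \text{ if } i\ge1. \tag{3.11}$$

If $i\le k$, use the admissible triple $(i+1,k,n)$. Its conditions (3.6) and (3.7) follow from the old ones, from (3.11) and from $s_{i+1,n}(z)\ge s_{i,n}(z)$.

If $i=k+1$, use the admissible triple $(i+1,i,n')$, where $n':=\max\{n,i+1\}$. Either $n'=n$, or $i=n$ and $n'=n+1$. In both situations (3.2) gives
$$s_{i,n'}(z)\ge\tfrac12s_{k,n}(z)\ge\tfrac12\lambda^{i+1}\delta ,$$
which proves the new (3.6). The new (3.7) follows from $g_i(z)>2$ and $s_{i+1,n'}(z)\ge0$.

For either triple, (3.8) and the strict form of (3.9) follow from (3.11) and the nonnegativity in (3.2).

*Case B: $i\ge2$ and $g_{i-1}(z)=1$.* Then (3.8) gives $s_{i,n}(z)\ge1$, and hence $s_{i-1,n}(z)\ge\frac12$. Use the admissible triple $(0,i-1,n)$. Conditions (3.6) and (3.7) hold because
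$$\lambda h_0(z)\le5\lambda<\tfrac12\qquad\text{and}\qquad g_{i-1}(z)+s_{0,n}(z)\ge1 .$$
Finally, $g_{i-1}(z-y_0)=1$ gives $\|z-y_0\|\ge3\delta$, so $h_0(z)\ge2\delta>\delta$.

This proves the claim. The functions in (3.9) are continuous and $Q(i,k,n)$ is a convex cone. Hence, for every $z\in K\setminus\{0\}$, there is an admissible triple such that

$$w\in Q(i,k,n)\quad\Longrightarrow\quad z+tw\in K\ \text{ for all sufficiently small } t>0. \tag{3.12}$$

*Step 5: feasible directions.* We prove the following property. Its essential feature is that the finite set does not depend on $z$.

**(F)** *For every $x\in D$ and $\varepsilon>0$ there is a finite set $S\subset\Theta$ such that, for each $z\in K$, some $\theta\in S$ and $u\in\varepsilon\mathbb B$ satisfy $z+t(x+\theta+u)\in K$ for all sufficiently small $t>0$.*

By the *slack* of one of the inequalities (3.5)–(3.8) we mean its right side minus its left side. Each slack is positively homogeneous and superadditive. Put $L:=G+4$. For every admissible triple $(i,k,n)$ we have three estimates.

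* At any $x\in Z$, all slacks are at least $-L\|x\|-\sigma(x)$, by (3.3).
* At $y_i$, all slacks are at least $\lambda^{i+2}$. This follows from (3.3), because $\lambda^{i+1}h_i(y_i)=-10\lambda^{i+2}$, $g_k(y_i)\in\{0,3\}$, and $g_{i-1}(y_i)=3$ when $i\ge2$.
* At $v_{i,n}$, for $i\ge1$, the slacks of (3.6)–(3.8) are at least $1-L\|v_{i,n}\|$, by (3.4).

Fix $x\in D$ and $\varepsilon>0$, and put

$$M:=L\|x\|+\sigma(x),\qquad x':=x+(M+1)y_0,\qquad M':=L\|x'\|+\sigma(x').$$

These numbers are finite by Lemma 2.3. By (3.4) there is $m\ge1$ such that

$$L\|v_{i,n}\|\le\tfrac12,\qquad2M'\|v_{i,n}\|\le\min\{\varepsilon,\tfrac14\}\qquad(m<i\le n).$$

For an admissible triple with $i\le m$, the first two estimates give
$$x+M\lambda^{-i-2}y_i\in Q(i,k,n).$$
For an admissible triple with $i>m$ we claim that
$$x'+2M'v_{i,n}\in Q(i,k,n).$$
Indeed, the slacks of (3.6)–(3.8) at this point are at least $-M'+2M'\cdot\frac12=0$. The slack of (3.5) is at least $-M+(M+1)=1$ at $x'$ and at least $-1$ at $2M'v_{i,n}$.

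In view of (3.12), the finite set
$$\{M\lambda^{-i-2}y_i\mid0\le i\le m\}\cup\{(M+1)y_0\}$$
serves all nonzero $z\in K$.

It remains to treat $z=0$. Choose $\tau>0$ with $\tau\|x\|\le\delta/2$ and $\tau\sigma(x)\le\frac14$. Choose $l\ge1$ such that $v:=v_{l+1,l+1}$ has norm at most $\min\{\delta/2,\tau\varepsilon\}$. Then $w:=y_l+\tau x+v$ satisfies $\|w-y_l\|\le\delta$ and $|\varphi(w)-1|\le\delta$. Using $\delta\le\frac29$ and (3.1), we obtain

$$\|w\|\le3\varphi(w),\qquad g_l(w)\ge\tfrac83\ge2\varphi(w),\qquad\|w-\varphi(w)y_{l+1}\|\ge6\delta\ge2\delta\varphi(w).$$

By (3.3) and (3.4), both $s_{l,l+1}(w)$ and $s_{l+1,l+1}(w)$ are at least $1-\frac14-\lambda^{l+2}\ge\frac12$. On the other hand, $\lambda^{l+2}h_{l+1}(w)\le5\lambda\varphi(w)<\frac12$. Therefore $w\in P(l+1,l,l+1)$, and so $x+\tau^{-1}y_l+\tau^{-1}v\in K$. Adding $\tau^{-1}y_l$ to the finite set proves (F).

*Step 6: conclusion.* Put $\Xi:=-K$. This is a closed cone with $\Xi\cap(-\Theta)=\{0\}$. Since $y_i\in Q(i,k,n)$, relation (3.12) shows that no nonzero point of $\Xi$ is locally Pareto minimal. This proves (i).

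To prove (ii), let $z^*\in\Theta^*$ be the weak* limit of a sequence $z_r^*\in\widehat N(z_r;K)$, where the points $z_r\in K$ are arbitrary. Put $\beta:=\sup_r\|z_r^*\|<\infty$. Fix $x\in D$ and $\varepsilon>0$, and take $S$ from (F). A Fréchet normal is nonpositive on every feasible direction, so there are $\theta_r\in S$ with $z_r^*(x+\theta_r)\le\beta\varepsilon$. Since $S$ is finite, $\theta_r$ equals a fixed $\theta$ along a subsequence. In the limit,

$$z^*(x)\le z^*(x+\theta)\le\beta\varepsilon .$$

As $\varepsilon$ is arbitrary and $D$ is a subspace, $z^*$ vanishes on $D$. Hence $z^*=0$ by Lemma 2.3(iv). Since $-N(z;\Xi)=N(-z;K)$, assertion (ii) follows.

Finally, (F) at $z=0$ gives $D-\Theta\subset\operatorname{cl}(K-\Theta)$. The convex cone $D-\Theta$ is dense by Lemma 2.3(iv) and the separation theorem. This proves (iii). △

For the positive direction we use a known argument, which is included for completeness. The enlargement of $\Theta$ around a single ray is taken from [3].

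**Lemma 3.2. (Enlargement of the ordering cone).** *Let $C$ be a cone with $C\cap(-\Theta)=\{0\}$, and let $e\in\Theta\setminus\{0\}$. Suppose that $\Theta$ is SNC, or that $\Theta$ is AC and $C$ is closed. Then there is a closed convex SNC cone $Q\supset\Theta$ such that $C\cap(-Q-te)=\emptyset$ for all $t>0$.*

**Proof.** In the first case take $Q:=\Theta$.

In the second case we show that $-e\notin\operatorname{cl}(C+\Theta)$. Suppose that $c_r+\theta_r\to-e$ with $c_r\in C$ and $\theta_r\in\Theta$. If $(\theta_r)$ has a bounded subsequence, then it has a cluster point $\theta\in\Theta$, and $-e-\theta\in C$. Otherwise $\theta_r/\|\theta_r\|$ has a cluster point $\theta\in\Theta$ of norm one, and $-\theta\in C$. Both conclusions contradict $C\cap(-\Theta)=\{0\}$.

Put $2\varepsilon:=\operatorname{dist}(-e,C+\Theta)>0$ and $Q:=\operatorname{cl}(\Theta+\operatorname{cone}(e+\varepsilon\mathbb B))$. This cone has interior points and is therefore SNC. If $c\in C\cap(-Q-te)$, then there are $\theta_r\in\Theta$ and $t_r\ge0$ with
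$$2\varepsilon(t+t_r)\le\|c+\theta_r+(t+t_r)e\|\le\varepsilon t_r+o(1).$$
This is impossible for $t>0$. △

**Theorem 3.3. (Characterization for Pareto minimal points of sets).** *Let $Z$ be Asplund and let (H) hold. The following statements are equivalent.*

(a) *$\Theta$ is AC or SNC.*

(b) *Every closed set $\Xi$ has a multiplier (1.1) at each $\bar z\in\operatorname{Min}(\Xi;\Theta)$ with $T(\bar z;\Xi)\cap(-\Theta)=\{0\}$.*

(c) *Every closed set $\Xi$ has a multiplier at each $\bar z\in\operatorname{Min}(\Xi;\Theta)$ for which $\operatorname{cone}(\Xi-\bar z)$ is closed.*

(d) *Every closed cone $\Xi$ with $\Xi\cap(-\Theta)=\{0\}$ has a multiplier at the origin.*

**Proof.** Assume (a), and let $\Xi$ and $\bar z$ be as in (b). If $\Theta$ is SNC, put $C:=\operatorname{cone}(\Xi-\bar z)$. If $\Theta$ is AC, the unit vectors of $-\Theta$ form a compact set disjoint from $T(\bar z;\Xi)$. This set is then disjoint from $C:=\operatorname{cl}\operatorname{cone}((\Xi-\bar z)\cap\rho\mathbb B)$ for some $\rho>0$.

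In both cases Lemma 3.2 applies. It yields a neighborhood $U$ of $\bar z$ with $\Xi\cap(\bar z-Q-te)\cap U=\emptyset$ for all $t>0$. By Lemma 2.1(i) there is a nonzero $z^*\in N(\bar z;\bar z-Q)=Q^*\subset\Theta^*$ with $-z^*\in N(\bar z;\Xi)$. Thus (b) holds.

Statement (b) implies (c), because under (1.2) the contingent cone is contained in $\operatorname{cone}(\Xi-\bar z)$. Statement (d) is a special case of (c). Finally, (d) implies (a) by Theorem 3.1. △

We turn to the constrained problem

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in\Omega, \tag{3.13}$$

where $F:X\rightrightarrows Z$. A pair $(\bar x,\bar z)$ with $\bar x\in\Omega$ and $\bar z\in F(\bar x)$ is a *minimizer* if $\bar z\in\operatorname{Min}(F(\Omega);\Theta)$.

**Theorem 3.4. (Characterization for optimization problems).** *Let $Z$ be Asplund and let (H) hold. Then $\Theta$ is AC or SNC if and only if the following rule is valid for every Asplund space $X$.*

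*Let $(\bar x,\bar z)$ be a minimizer of (3.13). Suppose that $F$ is ELL and $\operatorname{epi}F$ is locally closed around $(\bar x,\bar z)$, that $\Omega$ is locally closed around $\bar x$, and that $\operatorname{cone}(F(\Omega)-\bar z)$ is closed. Then*

$$0\in\partial F(\bar x,\bar z)(z^*)+N(\bar x;\Omega)\quad\text{for some } z^*\in\Theta^*\setminus\{0\}. \tag{3.14}$$

*If $\Theta$ is neither AC nor SNC, the rule already fails with $X=Z$, $F$ the identity and $\Omega$ a closed cone.*

**Proof.** Suppose that $\Theta$ is AC or SNC, and apply Lemma 3.2 to $C:=\operatorname{cone}(F(\Omega)-\bar z)$. Put
$$\Omega_1:=\operatorname{epi}F\cap(\Omega\times Z),\qquad\Omega_2:=X\times(\bar z-Q).$$
Since $Q+\Theta=Q$, the sets $\Omega_1$ and $\Omega_2-(0,te)$ are disjoint for $t>0$. The set $\Omega_2$ is SNC at $(\bar x,\bar z)$, and its normal cone there is $\{0\}\times Q^*$. Lemma 2.1(i) gives a nonzero $z^*\in Q^*\subset\Theta^*$ with $(0,-z^*)\in N((\bar x,\bar z);\Omega_1)$. Lemma 2.1(ii) now yields (3.14).

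If $\Theta$ is neither AC nor SNC, let $\Omega$ be the cone of Theorem 3.1 and let $F$ be the identity. All assumptions of the rule hold at $(0,0)$, and $\partial F(0,0)(z^*)=\{z^*\}$ for $z^*\in\Theta^*$. Thus (3.14) would contradict Theorem 3.1(ii). △

**Remark 3.5. (Comparison with known results).**

(1) Suppose that (H) holds and that $\Theta$ is neither AC nor SNC. Theorem 3.4 shows that the summand $\Theta$ cannot be deleted from the closedness hypothesis of [3, Theorems 3.8 and 3.10]. Taking normals to $\operatorname{cl}(\Xi+\Theta)$, as in [3, Remark 3.7], does not help, because this set is the whole space in Theorem 3.1. In particular, this applies to the natural cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1<p<\infty$.

(2) AC cannot be replaced by finite dimensionality of the span of $\Theta$, although the introduction of [3] derives the latter from the former. The cone $\{z\in\ell^2\mid0\le z_{j+1}\le z_j/2\text{ for all }j\}$ is AC and has dense span; see [6, Theorem 5.7].

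(3) Assumption (H) is used only in Lemma 2.3, and the positive implications do not need it. We do not know whether it can be omitted from the necessity part.

## 4 Applications

### 4.1 Application in mathematical finance

Let $Z=L^p(W,\Sigma,P)$, $1<p<\infty$, be an infinite-dimensional space of payoffs on a probability space. Let $\Theta\supset L^p_+$ be a closed, convex and pointed cone of acceptable positions. Its coherent risk measure in the sense of [1] is

$$\mu(z):=\inf\{t\in\mathbb R\mid z+t\mathbf 1\in\Theta\}.$$

A *market* is a closed cone $K$ of payoffs attainable at zero cost. It need not be convex, since strategies may exclude one another. The market has *no good deals* if $K\cap\Theta=\{0\}$. A *marginal pricing density* is an element $z^*\in\Theta^*\cap N(0;K)$ with $Ez^*=1$. For convex $K$ the normality condition says that $E[z^*z]\le0$ on $K$.

It has been known since Kreps [12] that absence of arbitrage need not produce prices in infinite dimensions. Theorem 3.3 identifies the acceptance cones for which absence of good deals always produces a marginal price.

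**Corollary 4.1.** *In this setting, every market without good deals has a marginal pricing density if and only if $\mu$ is finite on all of $L^p$.*

**Proof.** The cone $\Theta$ is not AC, since it contains $L^p_+$. Every nonzero element of $\Theta^*$ is a nonnegative function and can be normalized to have expectation one. By Theorem 3.3 with $\Xi=-K$, it suffices to show that $\Theta$ is SNC exactly when $\mu$ is finite. Note that $\mu>-\infty$, because $\Theta$ is closed and $-\mathbf 1\notin\Theta$.

If $\mu$ is finite, the closed sets $\Theta-r\mathbf 1$, $r\in\mathbb N$, cover $L^p$. By Baire's theorem $\Theta$ has interior points, so it is SNC.

Conversely, let $\Theta$ be SNC. A bounded sequence of nonnegative functions in $(L^p)^*$ whose expectations tend to zero is weak* null. Hence there is $c>0$ with $\|z^*\|\le c\,Ez^*$ for all $z^*\in\Theta^*$. The bipolar theorem gives $z+c\|z\|\mathbf 1\in\Theta$ for every $z$, so $\mu(z)\le c\|z\|$. △

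Thus marginal prices always exist for the conditional value at risk at a level in $(0,1)$, and they can fail to exist for the worst-case risk measure.

### 4.2 Application to cones with a weakly compact base

The approximation problems in [3, Section 4.2] are posed in reflexive spaces ordered by cones with a weakly compact base. For these cones, our result determines when the convexification in the classical multiplier rule is indispensable.

**Corollary 4.2.** *Let $Z$ be reflexive and let $\Theta$ have a weakly compact base $B$. For every closed set $\Xi$ and every $\bar z\in\operatorname{Min}(\Xi;\Theta)$ satisfying (1.2), there is $z^*\in\Theta^*\setminus\{0\}$ with*

$$-z^*\in\operatorname{cl}\operatorname{co}N(\bar z;\Xi).$$

*The closed convex hull can be omitted for all such $\Xi$ and $\bar z$ if and only if $B$ is norm compact or $\Theta$ is SNC.*

**Proof.** The first assertion is the usual separation argument. The Clarke tangent cone to $\Xi$ at $\bar z$ is a closed convex cone contained in $T(\bar z;\Xi)$, so it is disjoint from $-B$. Strong separation gives a functional $z^*$ that is nonnegative on this cone and positive on $B$. Thus $-z^*$ belongs to the Clarke normal cone, which equals $\operatorname{cl}\operatorname{co}N(\bar z;\Xi)$ by [13, Theorem 3.57] and reflexivity.

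The cone $\Theta$ is AC exactly when $B$ is norm compact. The second assertion therefore follows from Theorem 3.3. △

For example, consider

$$\Theta:=\Big\{z\in L^2[0,1]\ \Big|\ z\ge0,\ \ \|z\|_2\le2\int_0^1z\Big\}.$$

This cone has a weakly compact base. It is not AC, because it contains the functions $\mathbf 1+r_j$, where $r_j$ are the Rademacher functions. It is not SNC, because $\Theta^*$ contains the weakly null unit vectors $\sqrt j\,\mathbf 1_{[0,1/j]}$. For this order, condition (1.2) always gives a multiplier in Clarke's sense, while Theorem 3.1 provides a closed cone with no limiting multiplier at any point.
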